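# Divergence and Sufficiency on Unbounded State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the states of a finite dimensional C\*-algebra with at least three orthogonal states, sufficiency and monotonicity each force a regret function to be proportional to information divergence. On a half-line they single out the Itakura-Saito distance. We determine how far these results extend to unbounded open convex sets of finite dimension that contain no lines. No smoothness is assumed. A strict regret function is monotone under all affine self-maps if and only if the state space is a paraboloid and the regret is proportional to Gaussian information divergence. Sufficiency is weaker than monotonicity in every dimension above one. If the state space is unbounded in two directions, every strict regret function violates monotonicity by a factor of at least 2. On the positive definite elements of a C\*-algebra whose maximal number of orthogonal states is $k$, the best factor for a non-zero regret function is exactly $k$. Only multiples of the log-determinant divergence attain it.

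## 1. Introduction

An optimization problem with affine payoffs leads to a regret function, which measures the loss from acting on a wrong state. Few regret functions obey a data processing inequality. Sufficiency was introduced as a condition on divergences in [1], and it characterizes information divergence among the Bregman divergences on a non-binary simplex [2]. Harremoës [3] proved that sufficiency and monotonicity are equivalent on the states of a finite dimensional C\*-algebra with at least three orthogonal states, and that both characterize information divergence up to a factor. Compact sets of rank 2 and Jordan algebras were studied later [4, 5].

The mean value range of an exponential family is often unbounded, and then these theorems do not apply. One such case is treated in [3, Section 6.2]. On the half-line the Itakura-Saito distance
$$\frac{t_1}{t_2}-1-\ln\frac{t_1}{t_2}$$
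is monotone, and up to a factor it is the only Bregman divergence that satisfies sufficiency. This suggests a parallel theory for unbounded state spaces. Monotonicity under a restricted class of affine maps has recently been proved for the Bose-Einstein relative entropy of positive operators [6], but we know of no classification beyond the half-line.

We first show that the Itakura-Saito example extends to paraboloids, where it becomes the information divergence between Gaussian distributions with unknown mean and scalar variance. We then prove that there are no other strict monotone regret functions on unbounded open convex sets (Theorem 1). Thus monotonicity determines the state space as well as the divergence. Sufficiency allows many more state spaces (Theorem 3). Finally, Theorems 2, 4 and 5 give sharp lower bounds on the failure of monotonicity.

## 2. Structure of unbounded state spaces

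A *state space* is a non-empty open convex set $\mathcal S\subseteq\mathbb R^d$. A *map* always means an affine map $\Phi:\mathcal S\to\mathcal S$, and $\Phi_0$ denotes its linear part. A *retract* is the image $P(\mathcal S)$ of an idempotent map $P$. It is the intersection of $\mathcal S$ with an affine subspace.

The *recession cone* $C$ consists of the vectors $r$ such that $\mathcal S+ur\subseteq\mathcal S$ for all $u\ge0$. It is closed and convex, it contains the direction of every half-line in $\mathcal S$, and it is non-zero exactly when $\mathcal S$ is unbounded [7, Section 8]. Put
$$\tau(s,v)=\sup\{u\ge0: s-uv\in\mathcal S\}\in(0,\infty].$$
Every map satisfies
$$\tau(\Phi(s),\Phi_0v)\ge\tau(s,v),\tag{1}$$
which is the familiar contraction property of the Funk metric. If $\mathcal S$ contains no lines and $r\in C\setminus\{0\}$, then $\tau(\cdot,r)$ is finite and concave, and hence continuous.

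We say that $\mathcal S$ has *one direction* if $C$ is a half-line. In that case we choose coordinates $(x,y)\in\mathbb R^n\times\mathbb R$, with $n=d-1$, such that $r=(0,1)$ generates $C$. Then
$$\mathcal S=\{(x,y):x\in\Omega,\ y>\varphi(x)\},$$
where $\varphi$ is a finite convex function on an open convex set $\Omega$. The *height* of a state is $t=y-\varphi(x)=\tau(s,r)$. The *paraboloid* is the case $\Omega=\mathbb R^n$, $\varphi(x)=|x|^2$. For $n=0$ it is the half-line.

## 3. Optimization and regret

Let $F:\mathcal S\to\mathbb R$ be convex, so that $F(s)$ is the optimal payoff over a set of affine actions. As in [3], the *regret function* is
$$D_F(s_1,s_2)=F(s_1)-F(s_2)-F'(s_2;s_1-s_2),$$
where $F'$ is the one-sided directional derivative. It is additive in $F$, and $D_F(\Phi(s_1),\Phi(s_2))=D_{F\circ\Phi}(s_1,s_2)$. Recall that $F$ is locally Lipschitz and differentiable almost everywhere. For $r\in C$ the slope
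$$F_\infty(r)=\lim_{u\to\infty}\frac{F(s+ur)-F(s)}{u}\in(-\infty,\infty]$$
does not depend on $s$ [7, Theorems 8.5, 10.4 and 25.5].

**Definition 1.** The *expansion factor* of $D_F$ is the least $\kappa\ge1$ such that
$$D_F(\Phi(s_1),\Phi(s_2))\le\kappa\, D_F(s_1,s_2)$$
for all maps and all states. It is $\infty$ if there is no such number. The regret is *monotone* if $\kappa=1$. It satisfies *sufficiency* if $D_F(\Phi(s_1),\Phi(s_2))=D_F(s_1,s_2)$ whenever there is a *recovery map* $\Psi$ with $\Psi(\Phi(s_i))=s_i$ for $i=1,2$.

Monotonicity, applied to $\Phi$ and to $\Psi$, implies sufficiency.

**Definition 2.** The regret is *strict* if $F$ is strictly convex. It is *degenerate* if $F$ is affine on every half-line in $\mathcal S$.

A strict regret function on an unbounded state space is non-degenerate.

**Lemma 1.** *If $F_1$ and $F_2$ are convex on a relatively open convex set and $D_{F_2}\le D_{F_1}$, then $F_1-F_2$ is convex.*

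*Proof.* The difference lies above its tangent plane at every point where both functions are differentiable. The supremum of these planes is a finite convex function that agrees with $F_1-F_2$ on a dense set. By continuity they agree everywhere. ∎

The next proposition allows us to disregard lines. Write $\mathcal S=\mathcal S_0\times L$, where $L=C\cap(-C)$ and $\mathcal S_0$ contains no lines.

**Proposition 1.** *If $D_F$ satisfies sufficiency or has a finite expansion factor, then $F$ is the sum of a convex function $F_0$ on $\mathcal S_0$ and a linear function on $L$. For such a sum, $D_F$ and $D_{F_0}$ have the same expansion factor, and one satisfies sufficiency if and only if the other does.*

*Proof.* Let $v\in L\setminus\{0\}$ and $f(u)=F(s+uv)$. Choose an affine function $e$ with $e(s+uv)=u$. For $\lambda>0$ the map $\Phi_\lambda(w)=s+\lambda e(w)v$ scales the line by $\lambda$, and $\Phi_{1/\lambda}$ is a recovery map on that line. Thus $D_f(a,b)\le\kappa D_f(\lambda a,\lambda b)$, with $\kappa=1$ in the case of sufficiency. The right hand side tends to 0 with $\lambda$, so $f$ is affine.

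It follows that $F(s+v)=F(s)+F_\infty(v)$ for $v\in L$, and this makes $F_\infty$ linear on $L$. The last claims hold because every map of $\mathcal S_0$ lifts to $\mathcal S$, while every map of $\mathcal S$ satisfies $\Phi_0L\subseteq L$ and descends to $\mathcal S_0$. ∎

Upper bounds on the expansion factor will come from the quantity
$$m(s,v)=\tau(s,v)^{-2}+\tau(s,-v)^{-2}.$$

**Proposition 2.** *If $F$ is twice continuously differentiable and $m(s,v)\le F''(s)[v,v]\le k\,m(s,v)$ for all $s$ and $v$, then $\kappa\le k$.*

*Proof.* By (1) a map cannot increase $m$, so $F''(\Phi(s))[\Phi_0v,\Phi_0v]\le kF''(s)[v,v]$. Insert this in $D_F(s+v,s)=\int_0^1(1-u)F''(s+uv)[v,v]\,du$. ∎

## 4. Examples

Our examples are logarithmic barriers of the kind studied by Güler [8]. Suppose that $p$ is a polynomial, that $\mathcal S$ is a convex component of $\{p>0\}$, and that for all $s\in\mathcal S$ and all $v$
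$$p(s+uv)=p(s)\prod_{i=1}^{g}(1+\lambda_iu)$$
with real numbers $\lambda_1\ge\dots\ge\lambda_g$. For $F=-\ln p$ we have
$$F''(s)[v,v]=\sum_i\lambda_i^2,\qquad m(s,v)=\max(\lambda_1,0)^2+\min(\lambda_g,0)^2.$$
Each $\lambda_i^2$ is at most $m$, so Proposition 2 gives $\kappa\le g$. If $g\ge2$ and $\lambda_1\ge0\ge\lambda_g$ always holds, then $\lambda_1^2+\lambda_g^2=m$ and we get $\kappa\le g-1$.

### 4.1 Gaussian distributions with scalar variance

On the paraboloid take $p=t=y-|x|^2$. Along any line this is a concave polynomial of degree at most 2, so $\lambda_1\ge0\ge\lambda_2$. Therefore
$$D_{-\ln t}(s_1,s_2)=\frac{t_1}{t_2}-1-\ln\frac{t_1}{t_2}+\frac{|x_1-x_2|^2}{t_2}\tag{2}$$
is monotone. For $n\ge1$ the state $(x,y)$ is the mean of $(X,|X|^2)$, where $X$ is Gaussian with mean $x$ and covariance $(t/n)I$. The information divergence between two such distributions is $n/2$ times (2). For $n=0$ we get the Itakura-Saito distance, which is twice the divergence between centered Gaussians on the line.

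### 4.2 Unnormalized states

Represent a finite dimensional C\*-algebra as a direct sum of full matrix algebras whose sizes add up to $k$. Then $k$ is the maximal number of orthogonal states. Let $\mathcal S$ consist of the positive definite elements $\Sigma$, and take $p=\det\Sigma$. The $\lambda_i$ are the eigenvalues of $\Sigma^{-1/2}v\Sigma^{-1/2}$. Hence the *log-determinant divergence*
$$\operatorname{tr}(\Sigma_2^{-1}\Sigma_1)-k-\ln\det(\Sigma_2^{-1}\Sigma_1)$$
has $\kappa\le k$. In the same way, $p=y^2-|x|^2$ gives $\kappa\le2$ on the Lorentz cone $y>|x|$.

### 4.3 Gaussian distributions with full covariance

The first and second moments $(\mu,M)$ of the Gaussian distributions on $\mathbb R^k$ form the state space on which $\Sigma=M-\mu\mu^T$ is positive definite. Take
$$p=\det\Sigma=\det\begin{pmatrix}1&\mu^T\\ \mu&M\end{pmatrix}.$$
Then $D_{-\ln p}$ is twice the information divergence, and $g=k+1$. A direction $v$ is a symmetric matrix with a zero in the upper left corner, so it is neither positive definite nor negative definite. Thus $\lambda_1\ge0\ge\lambda_{k+1}$ and $\kappa\le k$.

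## 5. Sufficiency conditions

Our main result is a converse of Section 4.1.

**Theorem 1.** *Let $D_F$ be a non-degenerate regret function on an unbounded state space $\mathcal S$ without lines. The following conditions are equivalent.*

1. *The regret is monotone.*
2. *In suitable affine coordinates $\mathcal S$ is the paraboloid, and $F$ equals $-c\ln(y-|x|^2)$ plus an affine function, where $c>0$.*
3. *In suitable affine coordinates $\mathcal S$ is the paraboloid, and the regret satisfies sufficiency.*

By Proposition 1 a strict monotone regret function excludes lines. For strict regret functions the theorem therefore holds on every unbounded state space. In the rest of this section $\mathcal S$ is unbounded and contains no lines.

### 5.1 Half-lines

In the compact case the regret is compared on different retracts by mapping one onto the other [4]. We do the same with half-lines.

**Lemma 2.** *Assume that $D_F$ has expansion factor $\kappa<\infty$, or that it satisfies sufficiency, in which case we put $\kappa=1$. After subtracting a linear function from $F$, there is a constant $c\ge0$ such that*
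$$\frac{c}{\tau(s,r)}\le-F'(s;r)\le\frac{\kappa c}{\tau(s,r)}\qquad\text{for all }s\in\mathcal S,\ r\in C\setminus\{0\}.\tag{3}$$
*The regret is degenerate if and only if $c=0$.*

*Proof.* Consider a pair $(s,r)$, with $r$ scaled so that $\tau(s,r)=1$. Then $q=s-r$ is a boundary point. A supporting hyperplane at $q$ gives an affine function $e$ that is positive on $\mathcal S$ and satisfies $e(q+ur)=u$. Put $f(u)=F(q+ur)$ for $u>0$.

Define $\tilde q,\tilde e,\tilde f$ in the same way from a second pair $(\tilde s,\tilde r)$. The map $w\mapsto\tilde q+e(w)\tilde r$ sends $q+ur$ to $\tilde q+u\tilde r$, and $w\mapsto q+\tilde e(w)r$ sends it back. Under either assumption,
$$D_{\tilde f}(a,b)\le\kappa D_f(a,b)\qquad\text{for all }a,b>0.\tag{4}$$

The pair $(q+\lambda r,\lambda r)$ gives $\tilde f(u)=f(\lambda u)$. By convexity and (4),
$$\lambda\big(f'_+(2\lambda)-f'_+(\lambda)\big)\le D_f(3\lambda,\lambda)\le\kappa D_f(3,1).$$
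Divide by $\lambda$ and sum over $\lambda=1,2,4,\dots$. This shows that $F_\infty(r)$ is finite. Hence
$$\delta(s,r)=\tau(s,r)\big(F_\infty(r)-F'(s;r)\big)$$
is finite and non-negative. It is invariant under positive scaling of $r$, and it equals $\lim_{a\to\infty}D_f(a,1)/a$. By (4) we have $\delta(\tilde s,\tilde r)\le\kappa\,\delta(s,r)$ for any two pairs. With $c=\inf\delta$ we get $c\le\delta\le\kappa c$. The regret is degenerate exactly when $\delta$ vanishes identically.

It remains to remove $F_\infty$. Let $r_1,r_2\in C\setminus\{0\}$ and $r=r_1+r_2$. Choose a point $w$ in the open set $\mathcal S+Nr$ at which $F$ is differentiable. Then $\tau(w,\cdot)\ge N$ at $r_1$, $r_2$ and $r$. At these three vectors $F_\infty$ is therefore within $\kappa c/N$ of the linear function $F'(w;\cdot)$. Letting $N\to\infty$ shows that $F_\infty$ is additive on $C$. It is also positively homogeneous, so it extends to a linear function, which we subtract from $F$. ∎

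We now add the inequalities (3) over several directions. This device is due to Nesterov and Nemirovskii, who used it to bound the parameter of a self-concordant barrier [9, Proposition 2.3.6]; see also [10, Section 4.3].

**Theorem 2.** *Suppose that $\mathcal S$ contains no lines and that $C$ contains two linearly independent vectors. Then every non-degenerate regret function has expansion factor at least 2, and none satisfies sufficiency.*

*Proof.* It is enough to show that (3) with $c>0$ implies $\kappa\ge2$. Intersect $C$ with the plane spanned by the two vectors. The result is a closed planar cone without lines. Let $r_1$ and $r_2$ generate its edges, and put $r=r_1+r_2$. Wherever $F$ is differentiable, (3) gives
$$\frac1{\tau(s,r_1)}+\frac1{\tau(s,r_2)}\le\frac\kappa{\tau(s,r)}.\tag{5}$$
By continuity this holds for all $s$.

Fix $s_0\in\mathcal S$ and put $s_N=s_0+Nr$, so that $\tau(s_N,r)\ge N$. For $\varepsilon>0$ the vector $r_2-\varepsilon r_1$ is not in $C$. Hence $s_0+N(r_2-\varepsilon r_1)\notin\mathcal S$ for large $N$, which means that $\tau(s_N,r_1)\le(1+\varepsilon)N$. The same holds for $r_2$. Now (5) gives $\kappa\ge2/(1+\varepsilon)$. ∎

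The Lorentz cones show that the constant 2 is optimal in every dimension $d\ge2$.

### 5.2 Sufficiency

Suppose that $\mathcal S$ has one direction and that $D_F$ satisfies sufficiency. Then (3) says that $\partial F/\partial y=-c/t$. Up to a linear function we therefore have
$$F(x,y)=-c\ln t+\psi(x),\qquad c\ge0.\tag{6}$$
The function $\psi(x)=\lim_{y\to\infty}\big(F(x,y)+c\ln y\big)$ is convex.

Let $e$ be an affine function that is positive on $\mathcal S$, and let $r=(0,1)$. For $N>0$ the map $\Phi_N(s)=s+Ne(s)r$ leaves $x$ unchanged. If $F$ is given by (6) with $c>0$, then
$$\frac{F-F\circ\Phi_N}{c}-\ln N=\ln\Big(e+\frac tN\Big)-\ln t\ \longrightarrow\ \ln e-\ln t\qquad(N\to\infty).\tag{7}$$

**Theorem 3.** *An unbounded state space without lines has a non-degenerate regret function satisfying sufficiency if and only if it has one direction and every bounded retract is a point. In that case the regret functions satisfying sufficiency are exactly the sums $cD_{-\ln t}+D_G$, where $c\ge0$ and $D_G$ is degenerate and satisfies sufficiency.*

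*Proof.* Assume that $D_F$ is non-degenerate and satisfies sufficiency. By Theorem 2 there is one direction, so (6) holds with $c>0$. Let $P(\mathcal S)$ be a bounded retract. Boundedness gives $P_0r=0$, so $P\circ\Phi_N=P$. Thus $P$ is a recovery map for $\Phi_N$ on $P(\mathcal S)$.

By Lemma 1, used in both directions, $F-F\circ\Phi_N$ is affine on $P(\mathcal S)$. By (7) so is $\ln e-\ln t$. Comparison with the case $e=1$ shows that $\ln e$ is affine on $P(\mathcal S)$, so every positive affine function on $\mathcal S$ is constant there. If $P(\mathcal S)$ had more than one point, it would carry a positive non-constant affine function $a$, and $e=a\circ P$ would give a contradiction.

Conversely, assume the two geometric conditions. We prove that $D_{-\ln t}$ satisfies sufficiency. Every map has $\Phi_0r=\lambda_\Phi r$ for some $\lambda_\Phi\ge0$, and (1) gives $t(\Phi(s))\ge\lambda_\Phi t(s)$. Suppose that $\Theta=\Psi\circ\Phi$ fixes two distinct states $s_1$ and $s_2$. On the segment between them,
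$$t(s)=t(\Theta(s))\ge\lambda_\Psi\,t(\Phi(s))\ge\lambda_\Psi\lambda_\Phi\,t(s).$$
Hence $\lambda_\Psi\lambda_\Phi\le1$. If equality holds, then $t\circ\Phi=\lambda_\Phi t$ on the segment, and the regret is preserved.

Suppose instead that $\lambda_\Psi\lambda_\Phi<1$. We average the iterates of $\Theta$, as in [4, Lemma 4]. Move the origin to $s_1$. The set $\mathcal S\cap(-\mathcal S)$ is a neighborhood of 0, it is bounded because $\mathcal S$ contains no lines, and $\Theta$ maps it into itself. The powers of $\Theta$ are therefore bounded. Their Cesàro means converge to a linear projection $P$ that fixes $s_1$ and $s_2$ and has $Pr=0$.

This projection sends $\mathcal S$ into its closure. Each state is a proper convex combination of $s_1$ and a state, so in fact $P(\mathcal S)\subseteq\mathcal S$. The retract $P(\mathcal S)$ contains no half-line, since $r$ is the only possible direction. It is thus a bounded retract that contains $s_1$ and $s_2$, contrary to assumption.

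The last claim follows from (6) and the additivity of the regret. ∎

**Corollary 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ and let $\alpha>1$. On the state space $y>\|x\|^\alpha$, a regret function satisfies sufficiency if and only if it is a non-negative multiple of $D_{-\ln t}$.*

*Proof.* There is one direction, and every bounded affine function on $\mathcal S$ is constant. So $D_{-\ln t}$ satisfies sufficiency by Theorem 3. Conversely, sufficiency gives (6). The bijections $(x,y)\mapsto(\lambda x,\lambda^\alpha y)$ preserve both $D_F$ and $D_{-\ln t}$, so $D_\psi(x_1,x_2)=D_\psi(\lambda x_1,\lambda x_2)$. This tends to 0 with $\lambda$ because $\psi$ is Lipschitz near 0. ∎

**Example 1.** Sufficiency does not imply monotonicity even up to a factor. Let $n\ge1$. On $y>|x|^4$ the regret $D_{-\ln t}$ is strict and satisfies sufficiency. For a unit vector $v$, the formula $\Phi(x,y)=(0,\ y-4\langle v,x\rangle+3)$ defines a map, because $|x|^4\ge4|x|-3$. For the states $(hv,1)$ and $(0,1)$ the regret is $-\ln(1-h^4)$. For their images it is $-h-\ln(1-h)$. The second divided by the first tends to infinity as $h\to0$.

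### 5.3 Monotonicity

*Proof of Theorem 1.* Conditions 2 and 3 are equivalent by Corollary 1, and condition 2 implies condition 1 by Section 4.1. Assume now that $D_F$ is monotone. Then it satisfies sufficiency, so we only have to prove that $\mathcal S$ is a paraboloid.

By Theorem 2 there is one direction, and (6) holds with $c>0$. Lemma 1 shows that $F-F\circ\Phi_N$ is convex. By (7),
$$\ln e-\ln t\quad\text{is convex for every positive affine function }e\text{ on }\mathcal S.\tag{8}$$

First we show that $\Omega=\mathbb R^n$. Otherwise there is a non-constant affine function $e(x)$ that is positive on $\Omega$. By (8) the function
$$\ln e(x)=\lim_{y\to\infty}\big(\ln e(x)-\ln(y-\varphi(x))+\ln y\big)$$
would be convex, which is false.

Next let $\ell\le\varphi$ be affine, and put $Q=\varphi-\ell$ and $e=y-\ell(x)$. In the affine coordinates $(x,e)$, condition (8) says that $-\ln(1-Q(x)/e)$ is convex on $\{e>Q(x)\}$. Substitute $e=Nw$, multiply by $N$, and let $N\to\infty$. It follows that $Q(x)/w$ is jointly convex on $\mathbb R^n\times(0,\infty)$. Partial minimization preserves convexity, so
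$$2\sqrt{Q(x)}=\inf_{w>0}\Big(\frac{Q(x)}w+w\Big)$$
is convex.

Take for $\ell$ the tangent at a point $z$ where $\varphi$ is differentiable. Then $Q(z)=0$, and convexity of $\sqrt Q$ gives $4Q(z+h)\le Q(z+2h)$. Hence, for almost all $z$ and all $h$,
$$\varphi(z+2h)-4\varphi(z+h)+3\varphi(z)+2\langle\nabla\varphi(z),h\rangle\ge0.\tag{9}$$
This inequality is linear in $\varphi$ and invariant under translations. It therefore holds everywhere for the convolution $\tilde\varphi$ of $\varphi$ with any smooth probability density of compact support. With $h$ replaced by $\varepsilon h$, its left hand side is
$$\tfrac23\,\varepsilon^3\,\tilde\varphi'''(z)[h,h,h]+O(\varepsilon^4).$$
Since $\varepsilon$ may have either sign, the third derivative vanishes. Thus $\tilde\varphi$ is a polynomial of degree at most 2. The same is true of $\varphi$, which is a pointwise limit of such convolutions.

The quadratic part of $\varphi$ is positive definite, because $\varphi$ is convex and $\mathcal S$ contains no lines. An affine change of coordinates now turns $\mathcal S$ into the paraboloid. ∎

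**Example 2.** With one direction there is no gap like the one in Theorem 2. On $(0,1)\times(0,\infty)$ let
$$F=-\ln x-\ln(1-x)-\varepsilon\ln y,\qquad\varepsilon>0.$$
Its Hessian is $A+\varepsilon B$, where $A=(dx/x)^2+(dx/(1-x))^2$ and $B=(dy/y)^2$. The first coordinate of a map depends only on $x$, so it does not increase $A$, by (1). The second coordinate is $y'=\lambda y+a(x)$, where $\lambda\ge0$ and $a$ is a non-negative affine function on $(0,1)$. Hence $(dy'/y')^2\le\max(A,B)$, and $\kappa\le1+\varepsilon$. Yet $(0,1)\times\{1\}$ is a bounded retract, so no strict regret function on this state space satisfies sufficiency.

## 6. Applications

### 6.1 Statistics

Consider a natural exponential family on $\mathbb R^d$ that has an open natural parameter set and is not concentrated on a hyperplane. Its mean value range is the interior of its convex support. Information divergence, as a function of the mean values, is the strict regret function generated by the convex conjugate $F$ of the log-partition function. The covariance matrix at mean $s$ is $F''(s)^{-1}$, and $D_F$ determines the family [11, 12].

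**Corollary 2.** *Suppose that such a family has an unbounded mean value range. Its divergence is monotone if and only if, after an affine change of the statistic, it consists of the distributions of*
$$\big(X,\ |X|^2+2\sigma^2\Gamma\big),\qquad X\sim N(\mu,\sigma^2I_n),\quad\mu\in\mathbb R^n,\ \sigma>0.$$
*Here $\Gamma$ is an independent gamma variable with scale 1 and a fixed shape $\beta\ge0$, and $n+\beta>0$. Shape 0 means $\Gamma=0$.*

*Proof.* These distributions form a natural exponential family with parameters $(\mu/\sigma^2,-1/(2\sigma^2))$. With $c=\beta+n/2$, the mean has $x=\mu$ and height $t=2c\sigma^2$. Adding the Gaussian and the gamma divergences gives $c$ times (2), which is monotone.

Conversely, Theorem 1 shows that a monotone divergence equals $c$ times (2) for some $c>0$. It remains to check that $c\ge n/2$. Write the statistic as $(X,Y)$. At the mean $(0,1)$, the covariance formula gives $E|X|^2=n/(2c)$. The support lies in the closed paraboloid, so $E|X|^2\le EY=1$. ∎

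These families also occur in Casalis's classification of simple quadratic variance functions [13].

### 6.2 Unnormalized states and covariance matrices

The upper bounds of Sections 4.2 and 4.3 are optimal, and optimality characterizes the divergence. The corresponding bound for the barrier parameter of a homogeneous cone is due to Güler and Tunçel [14].

**Theorem 4.** *Let $\mathcal S$ be the positive definite cone of a finite dimensional C\*-algebra whose maximal number of orthogonal states is $k$, or the mean value range of the Gaussian distributions on $\mathbb R^k$. Every non-zero regret function on $\mathcal S$ has expansion factor at least $k$. Equality holds if and only if $F$ equals $-c\ln\det\Sigma$ plus an affine function, where $c>0$.*

*Proof.* Section 4 gives $\kappa\le k$ for the stated functions. Assume conversely that $D_F\neq0$ and $\kappa\le k$, and normalize $F$ as in Lemma 2. The cone $C$ consists of the positive semidefinite elements, which in the Gaussian case are added to $M$.

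Let $\pi_1,\dots,\pi_k$ be orthogonal projections of rank 1 with sum $I$, and put $r_i=\Sigma^{1/2}\pi_i\Sigma^{1/2}$. Then $\tau(s,r_i)=\tau(s,\Sigma)=1$. Wherever $F$ is differentiable, (3) gives
$$kc\le-\sum_{i=1}^kF'(s;r_i)=-F'(s;\Sigma)\le\kappa c\le kc.\tag{10}$$
Hence $-F'(s;r_i)=c=c\operatorname{tr}(\Sigma^{-1}r_i)$. As the projections vary, the $r_i$ span $C-C$. So the locally Lipschitz function $F+c\ln\det\Sigma$ has derivative zero along $C-C$ almost everywhere. On the cone it is therefore constant.

In the Gaussian case it is a function $\psi(\mu)$, which is convex because it is the limit of $F(\mu,NI)+ck\ln N$ as $N\to\infty$. Take two states with means $\mu_1,\mu_2$ and covariance $NI$. Their regret for $-\ln\det\Sigma$ is $|\mu_1-\mu_2|^2/N$, and this is preserved by the bijection $(\mu,M)\mapsto(\lambda\mu,\lambda^2M)$. Definition 1, applied to the inverse of this bijection, gives
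$$D_\psi(\mu_1,\mu_2)\le\kappa\Big(\frac{c|\mu_1-\mu_2|^2}{N}+D_\psi(\lambda\mu_1,\lambda\mu_2)\Big).$$
Letting $N\to\infty$ and $\lambda\to0$ shows that $\psi$ is affine.

In both cases $D_F\ne0$ forces $c>0$, and then (10) gives $\kappa=k$. ∎

### 6.3 General cones

Among cones, the bound in Theorem 2 is attained only by the Lorentz cones. These are the cones of unnormalized states of spin factors, and they include the bit and the qubit. The result parallels the known extremal property of Lorentz cones for the barrier parameter.

**Theorem 5.** *Let $\mathcal S$ be an open convex cone of dimension at least 2 without lines. A non-degenerate regret function has expansion factor 2 if and only if, in suitable linear coordinates, $\mathcal S=\{y>|x|\}$ and $F$ equals $-c\ln(y^2-|x|^2)$ plus an affine function, where $c>0$.*

*Proof.* The stated functions have $\kappa=2$ by Section 4.2 and Theorem 2. Assume conversely that $\kappa=2$, and normalize $F$ as in Lemma 2. Here $C$ is the closure of $\mathcal S$.

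Let $r$ be a non-zero boundary point. Any state splits as $s=r_1+r_2$, where $r_1=\tau(s,r)r$ and $r_2$ are non-zero boundary points. We have $\tau(s,r_1)=\tau(s,r_2)=\tau(s,s)=1$. The argument of (10) gives $-F'(s;r)=c/\tau(s,r)$ for almost all $s$. By Fubini's theorem and continuity, $F+c\ln\tau(\cdot,r)$ is constant on every half-line with direction $r$.

A plane through the origin that meets $\mathcal S$ cuts it in a quadrant $\{av_1+bv_2:a,b>0\}$. Taking $r=v_1$ and $r=v_2$, we see that $p=\exp(-F/c)$ is a positive multiple of $ab$ on this quadrant. Every segment in $\mathcal S$ lies in such a plane, so the third differences of $p$ along lines vanish. By convolution, as in the proof of Theorem 1, $p$ is a polynomial of degree at most 2. It is homogeneous of degree 2, and hence a quadratic form.

This form is positive at a given $s\in\mathcal S$ and indefinite on every two-dimensional subspace containing $s$. It is therefore negative definite on the $p$-orthogonal complement of $s$, so $p=y^2-|x|^2$ in suitable coordinates. Since $p$ is positive on $\mathcal S$ and vanishes on its boundary, $\mathcal S$ is a component of $\{p>0\}$. ∎

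## 7. Concluding remarks

It is essential that the state spaces are open. Suppose that a finite convex function on the closure of $\mathcal S$ generates a regret that satisfies sufficiency. Then its restriction to $\mathcal S$ does too. If this restriction were non-degenerate, (3) would make $F$ tend to infinity at the end point of a half-line, which is impossible. So the setting of [3], with $F$ finite on a closed set, admits no strict unbounded example.

We have not classified the degenerate regret functions, because that problem contains the bounded one. Indeed, a monotone regret function on a bounded state space $\mathcal K$ is also a degenerate monotone regret function on $\mathcal K\times(0,\infty)$.

For strict regret functions on unbounded state spaces, the two conditions of [3] play different roles. Sufficiency permits only one unbounded direction and produces the logarithm along it, but it leaves much freedom in the shape of the state space. Monotonicity also makes the boundary quadratic, and so it leads to the Gaussian distributions.

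## References

1. Harremoës, P.; Tishby, N. The information bottleneck revisited or how to choose a good distortion measure. *Proceedings ISIT* **2007**, 566–571.
2. Jiao, J.; Courtade, T.; No, A.; Venkat, K.; Weissman, T. Information measures: the curious case of the binary alphabet. *IEEE Trans. Inform. Theory* **2014**, *60*, 7616–7626.
3. Harremoës, P. Divergence and sufficiency for convex optimization. *Entropy* **2017**, *19*, 206. arXiv:1701.01010.
4. Harremoës, P. Entropy on spin factors. 2017. arXiv:1707.03222.
5. Harremoës, P. From thermodynamic sufficiency to information causality. 2020. arXiv:2002.02895.
6. Minervini, M.; Liu, N.; Wilde, M.M. Bose-Einstein thermal operators for semidefinite optimization. 2026. arXiv:2605.27228.
7. Rockafellar, R.T. *Convex Analysis*; Princeton Univ. Press, 1970.
8. Güler, O. Hyperbolic polynomials and interior point methods for convex programming. *Math. Oper. Res.* **1997**, *22*, 350–377.
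9. Nesterov, Yu.; Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*; SIAM, 1994.
10. Nesterov, Yu. *Introductory Lectures on Convex Optimization*; Kluwer, 2004.
11. Barndorff-Nielsen, O. *Information and Exponential Families in Statistical Theory*; Wiley, 1978.
12. Banerjee, A.; Merugu, S.; Dhillon, I.S.; Ghosh, J. Clustering with Bregman divergences. *J. Mach. Learn. Res.* **2005**, *6*, 1705–1749.
13. Casalis, M. The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$. *Ann. Statist.* **1996**, *24*, 1828–1854.
14. Güler, O.; Tunçel, L. Characterization of the barrier parameter of homogeneous convex cones. *Math. Program.* **1998**, *81*, 55–76.
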